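# MINIMAL DUAL REPRESENTATIONS ON DENSE SUBSPACES OF SMALL CODIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a convex set with dense affine hull in a Banach space $X$. Ergin and Sarver showed that if (i) $X$ is separable and (ii) $C$ is a Baire space, then the singleton subdifferentials of a locally Lipschitz convex function on $C$ generate its minimal weak\*-closed dual representation. We drop both assumptions and take for $C$ a dense subspace of finite codimension $k$ in $\ell_p(\Gamma)$, $1<p<\infty$. The conclusion still holds if $p>1+k/2$. If $p<1+k/2$, then under Martin's axiom or the continuum hypothesis we construct such a subspace of $\ell_p(\mathfrak c)$ and an equivalent norm that is Gâteaux differentiable at none of its points. The case $p=1+k/2$ is left open. In a separable infinite-dimensional space, we show that the least codimension of a dense subspace on which the conclusion fails is $\mathfrak c$.

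## 1. Introduction

Let $C$ be a nonempty convex subset of a real Banach space $X$, and let $f:C\to\mathbb R$ be convex and locally Lipschitz. Write $f^*(x^*)=\sup_{x\in C}[\langle x,x^*\rangle-f(x)]$ for its conjugate, and
$$\partial f(x)=\{x^*\in X^*: f(x)=\langle x,x^*\rangle-f^*(x^*)\}$$
for its subdifferential. Following Ergin and Sarver [6], put
$$C_f=\{x\in C:\partial f(x)\text{ is a singleton}\},\qquad \mathcal M_f=\overline{\bigcup_{x\in C_f}\partial f(x)}^{\,w^*}.$$
We say that $C$ has the *Ergin–Sarver property* if, for every such $f$ and every weak\*-closed $\mathcal M\subset X^*$,
$$\mathcal M_f\subset\mathcal M\iff f(x)=\max_{x^*\in\mathcal M}\big[\langle x,x^*\rangle-f^*(x^*)\big]\quad\text{for all }x\in C.\tag{1.1}$$
Theorem 1.2 of [6] states that a convex set with dense affine hull has this property when (i) $X$ is separable and (ii) $C$ is a Baire space. The following observation is implicit in its proof.

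**Lemma 1.1.** *If $C_f$ is dense in $C$, then (1.1) holds for every weak\*-closed $\mathcal M$. If $C_f$ is empty, then (1.1) fails for $\mathcal M=\emptyset$.*

We ask how far (i) and (ii) can be relaxed. Small domains give easy counterexamples, so the test case is a domain that is nearly the whole space: a dense linear subspace of finite codimension. Such a subspace need not satisfy (ii). Using Martin's axiom, Arias de Reyna [3] constructed dense hyperplanes of the first category, contrary to the Wilansky–Klee conjecture (see [14]).

Let $\mathfrak c$ be the cardinality of the continuum. Our main example uses the following hypothesis, which follows from Martin's axiom and from the continuum hypothesis:

**(N)** The real line is not a union of fewer than $\mathfrak c$ Lebesgue null sets.

**Theorem 1.2.** *Let $1<p<\infty$, and let $k\ge1$ be an integer.*

(1) *Suppose $p>1+k/2$. If $\Gamma$ is any set and $C$ is a dense subspace of codimension $k$ in $\ell_p(\Gamma)$, then every continuous convex $f:C\to\mathbb R$ is Fréchet differentiable on a dense subset of $C$. In particular, $C$ has the Ergin–Sarver property.*

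(2) *Suppose $p<1+k/2$, and assume (N). Then there are a dense subspace $C$ of codimension $k$ in $\ell_p(\mathfrak c)$ and an equivalent norm $f$ on $C$ that is nowhere Gâteaux differentiable. Thus $\mathcal M_f=\emptyset$, and $C$ lacks the Ergin–Sarver property. There is also a dense subspace of codimension $k$ in the separable space $\ell_p$ with a nowhere Fréchet differentiable equivalent norm.*

Part (1) is proved in Section 2, for a larger class of spaces, and part (2) in Section 3. Two special cases are worth recording.

**Corollary 1.3.** *Every dense hyperplane of $\ell_p(\Gamma)$ has the Ergin–Sarver property if $3/2<p<\infty$. Under (N), the property fails for some dense hyperplane of $\ell_p(\mathfrak c)$ whenever $1<p<3/2$, and for some dense subspace of codimension three in a Hilbert space.*

We have not settled the endpoint $p=1+k/2$, which includes codimension two in Hilbert space.

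If (i) is retained, the geometry of the norm plays no role, and a counterexample must have the largest possible codimension.

**Theorem 1.4.** *Suppose $X$ is separable, $C\subset X$ is convex with dense affine hull, and either*

(a) *$C+V$ is a Baire space for some finite-dimensional subspace $V$, or*

(b) *$C$ is a linear subspace of algebraic codimension less than $\mathfrak c$.*

*Then $C_f$ is a dense $G_\delta$ subset of $C$ for every locally Lipschitz convex $f:C\to\mathbb R$, and $C$ has the Ergin–Sarver property.*

The case $V=\{0\}$ gives Theorems 1.2 and 2.4 of [6]. Example 3.5 shows that the bound in (b) is exact. Neither Theorem 1.2(1) nor Theorem 1.4 uses (N).

The motivation for studying $\mathcal M_f$ comes from the interpretation in [6], where the functionals $x^*$ are unobserved actions. An action is identified by $f$ when it is the only maximizer at some point of $C$, and (1.1) says that these actions and their limits account for all of $f$. Under (N), Theorem 1.2 shows that a single discontinuous linear restriction on the domain can leave no action identified in this way, and that a sufficiently smooth norm prevents this.

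## 2. Proofs of Theorems 1.2(1) and 1.4

We first introduce a smoothness condition and two measures of nondifferentiability.

**Definition 2.1.** A Banach space $X$ satisfies $(S_p)$ if there is a constant $A$ such that
$$\limsup_n\|x+h_n\|^p\le\|x\|^p+A\limsup_n\|h_n\|^p$$
for every $x\in X$ and every weakly null sequence $(h_n)$.

This condition passes to closed subspaces. The space $\ell_p(\Gamma)$ satisfies it with $A=1$, as one sees by approximating $x$ by finitely supported vectors.

**Definition 2.2.** Let $g:X\to\mathbb R$ be convex and Lipschitz. For $x,u\in X$ and $\delta>0$, put
$$\begin{aligned}
\omega_g(x,u)&=\max\{\langle u,x^*-y^*\rangle:x^*,y^*\in\partial g(x)\},\\
\partial_\delta g(x)&=\{x^*:\langle x,x^*\rangle-g^*(x^*)\ge g(x)-\delta\}.
\end{aligned}$$
Let $\tau_g(x)$ be the infimum of all $r>0$ such that, for some $\delta>0$, finitely many closed balls of radius $r$ cover $\partial_\delta g(x)$.

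Theorem 1.2(1) is a case of the following extension of Asplund's theorem to incomplete spaces.

**Theorem 2.3.** *Suppose $X$ is reflexive and satisfies $(S_p)$, and $C$ is a dense subspace of codimension $k\ge 1$, where $p>1+k/2$. Then every continuous convex $f:C\to\mathbb R$ is Fréchet differentiable on a dense subset of $C$.*

The theorems of Mazur [10] and Asplund [4] have been extended to convex sets with empty interior in [5, 6, 11, 16, 17], among other works. A conclusion of generic differentiability, however, says nothing when the domain is meager. Our starting point is that a complement of a finite-dimensional subspace $V$ meets every translate $x+V$. We therefore look for properties that hold at *every* point of a generic translate.

The closest earlier result of this kind is due to Preiss [13, Theorem 1.3]; see [18, Section 4] for later improvements. It is the case $D=X$ of Lemma 2.5, and it bounds the dimension of the subdifferentials along $x+V$. Lemma 2.6 turns a single finite-dimensional subdifferential into a dense set of singletons. Lemma 2.7 supplies the norm compactness needed for Fréchet differentiability. A comparison between smoothness exponents and dimensions, obtained by variational methods, also underlies the work of Lindenstrauss, Preiss, and Tišer [8] on Lipschitz maps.

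**Lemma 2.4.** *Let $g:X\to\mathbb R$ be convex and $K$-Lipschitz.*

(1) *The functions $\omega_g(\cdot,u)$ and $\tau_g$ are upper semicontinuous.*

(2) *The function $\omega_g(x,\cdot)$ is a continuous seminorm, and it vanishes identically if and only if $\partial g(x)$ is a singleton.*

(3) *If $\partial g(x)$ is a singleton and $\tau_g(x)=0$, then $g$ is Fréchet differentiable at $x$.*

*Proof.* Part (2) is immediate. The usual formula for directional derivatives gives
$$\omega_g(x,u)=\inf_{t>0}\frac{g(x+tu)+g(x-tu)-2g(x)}{t},\tag{2.1}$$
so $\omega_g(\cdot,u)$ is upper semicontinuous. Since $g^*$ is finite only on functionals of norm at most $K$, we have $\partial_\delta g(z)\subset\partial_{2\delta}g(x)$ whenever $2K\|z-x\|\le\delta$. This proves (1).

For (3), let $\partial g(x)=\{x^*\}$, let $h_n\to0$, and choose $x_n^*\in\partial g(x+h_n)$. Each closed set $\partial_\delta g(x)$ contains all but finitely many $x_n^*$. As $\tau_g(x)=0$, the sequence is relatively norm compact, and its only possible cluster point is $x^*$. Hence
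$$0\le g(x+h_n)-g(x)-\langle h_n,x^*\rangle\le\langle h_n,x_n^*-x^*\rangle=o(\|h_n\|).\qquad\square$$

The next proof uses a theorem of Anderson and Klee [2] (see also [1]): for a convex function on $\mathbb R^d$, the points where the subdifferential has dimension at least $j$ form a set of Hausdorff dimension at most $d-j$.

**Lemma 2.5.** *Suppose $X$ is separable, $g:X\to\mathbb R$ is convex and Lipschitz, and $V$ is a subspace of finite dimension $k\ge0$. Let $D$ be a convex set with dense affine hull such that $D+V=D$. Then the set of $x\in D$ for which $\dim\partial g(y)>k$ at some $y\in x+V$ is meager in $D$.*

*Proof.* Let $U$ be a countable dense subset of $\operatorname{span}(D-D)$, so that $U$ is dense in $X$. Take $u_0,\dots,u_k\in U$ and a closed ball $B\subset\mathbb R^{k+1}$ with rational center and positive rational radius. Let $S$ be the set of $y\in X$ such that
$$B\subset\big\{(\langle u_0,x^*\rangle,\dots,\langle u_k,x^*\rangle):x^*\in\partial g(y)\big\}.$$
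The set $S$ is closed, because subgradients of $g$ are uniformly bounded, and weak\* cluster points of subgradients at $y_n\to y$ belong to $\partial g(y)$.

There are countably many such sets $S$, and their union is $\{y:\dim\partial g(y)>k\}$. Indeed, any $k+1$ linearly independent functionals have a nonsingular matrix of values on some $u_0,\dots,u_k\in U$. It therefore suffices to show that each closed set $S+\{v\in V:\|v\|\le m\}$ has empty interior relative to $D$.

Given $x\in D$, choose a polytope $P$ with $x\in P\subset D$ such that $G=\operatorname{span}(P-P)$ contains $V$ and $u_0,\dots,u_k$. At each point of $S\cap(x+G)$, the restriction of $g$ to $x+G$ has a subdifferential of dimension at least $k+1$. Thus $S\cap(x+G)$ has Hausdorff dimension at most $\dim G-k-1$. The set $(S+V)\cap(x+G)$ is a Lipschitz image of $(S\cap(x+G))\times V$, so its dimension is at most $\dim G-1$. Hence $x$ lies in the closure of $P\setminus(S+V)$. $\square$

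The following lemma allows us to apply Baire's theorem in a polytope contained in $C$, with no category assumption on $C$ itself.

**Lemma 2.6.** *Suppose $X$ is separable, $C$ is convex with dense affine hull, and $f:X\to\mathbb R$ is convex and Lipschitz. Let $Q$ be a countable dense subset of $C$ that is closed under rational convex combinations. Enumerate as $T_1,T_2,\dots$ the maps $x\mapsto\lambda x+(1-\lambda)q$ with $\lambda\in\mathbb Q\cap(0,1)$ and $q\in Q$. Define a Lipschitz convex function by*
$$g(x)=\sum_{j}2^{-j}\big[f(T_jx)-f(T_j0)\big].$$
*Suppose $\partial g(y)$ is finite-dimensional for some $y\in C$. Then $\partial f$ is a singleton on a dense subset of $C$. If also $\tau_f(T_jy)=0$ for all $j$, then $f$ is Fréchet differentiable on a dense subset of $C$.*

*Proof.* The set $N=\{u:\omega_g(y,u)=0\}$ is a closed subspace of finite codimension. If $\lambda_j$ is the ratio of $T_j$, then (2.1) and the convexity of the summands give $\omega_g(y,u)\ge2^{-j}\lambda_j\,\omega_f(T_jy,u)$. Therefore
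$$\omega_f(T_jy,u)=0\quad\text{for all }u\in N\text{ and all }j.\tag{2.2}$$

Fix $q_0\in Q$. Since $\operatorname{span}(Q-q_0)$ is dense in $X$, there are $q_1,\dots,q_r\in Q$ such that the vectors $q_i-q_0$ span $X$ modulo $N$. Put $P=\operatorname{conv}\{y,q_0,\dots,q_r\}\subset C$ and $G=\operatorname{span}(P-P)$. Then $X=G+N$.

Let $u\in X$, and write $u=u'+u''$ with $u'\in G$ and $u''\in N$. The function $\omega_f(\cdot,u')$ vanishes at every relative interior point of $P$ at which $f|_P$ is differentiable, and these points are dense in $P$. By (2.2), $\omega_f(\cdot,u'')$ vanishes at the points $T_jy$ that lie in $P$, and these are also dense in $P$. Both zero sets are $G_\delta$ by Lemma 2.4(1). By subadditivity, $\omega_f(\cdot,u)$ vanishes on a residual subset of $P$.

Letting $u$ run through a countable dense subset of $X$, we find that $\partial f$ is a singleton on a residual subset of $P$. Under the additional hypothesis, $\tau_f$ vanishes on a dense $G_\delta$ subset of $P$. By Lemma 2.4(3), $f$ is then Fréchet differentiable on a residual subset of $P$. Since $P$ is compact and contains the arbitrary point $q_0\in Q$, both conclusions follow. $\square$

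The exponent $1+k/2$ enters in the next lemma. It is the order of the volume of a paraboloidal cap of height $t$ over $\mathbb R^k$.

**Lemma 2.7.** *Suppose $X$ is reflexive and satisfies $(S_p)$, $V$ is a subspace of dimension $k\ge1$, and $p>1+k/2$. If $f:X\to\mathbb R$ is convex and Lipschitz, then the set of $x$ such that $\tau_f$ vanishes on $x+V$ is residual in $X$.*

*Proof.* Let $K$ be a Lipschitz constant of $f$. Give $V$ an inner product whose norm satisfies $|v|\ge\|v\|$, and put $V_m=\{v\in V:|v|\le m\}$. For $x^*\in X^*$, let $w(x^*)\in V$ represent $x^*|_V$, so that $|w(x^*)|\le\|x^*\|$.

Since $\tau_f$ is upper semicontinuous and $V_m$ is compact, the set $\{x:\tau_f=0\text{ on }x+V_m\}$ is $G_\delta$. It suffices to show that it meets every ball $\{z:\|z-x_0\|\le\rho\}$ with $\rho>0$. Define
$$g(z)=\inf_{v\in V}\Big[f(z-v)+\tfrac12|v|^2\Big],\qquad \Phi(z)=\int_{V_{m+K+1}}g(z+v)\,dv.$$
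Both functions are convex and Lipschitz. From $f(z-v)\ge\langle z-v,x^*\rangle-f^*(x^*)$ we obtain
$$g(z)\ge\langle z,x^*\rangle-f^*(x^*)-\tfrac12|w(x^*)|^2.\tag{2.3}$$

Choose $L$ with $L\rho^p>(\operatorname{Lip}\Phi+1)\rho$. Stegall's variational principle [15] (see [12, Chapter 5]) states that a bounded continuous function on a closed ball of a reflexive space attains its maximum after an arbitrarily small continuous linear perturbation. So there is $z^*$ with $\|z^*\|\le1$ such that
$$\Phi(z)+\langle z,z^*\rangle-L\|z-x_0\|^p$$
attains its maximum over our ball at some point $x$. Comparison with $z=x_0$ shows that $\|x-x_0\|<\rho$. By $(S_p)$, for every weakly null sequence $(h_n)$ with $\|h_n\|\le2$ and all small $t>0$,
$$\limsup_n\Phi(x+th_n)-\Phi(x)\le LA(2t)^p.\tag{2.4}$$

Suppose that $\tau_f(y)>2\varepsilon>0$ for some $y\in x+V_m$. We can then choose $y_n^*\in\partial_{1/n}f(y)$ at mutual distances greater than $2\varepsilon$. After passing to a subsequence, $y_n^*\to y^*$ weakly and $\|y_n^*-y^*\|>\varepsilon$. Take unit vectors $z_n$ with $\langle z_n,y_n^*-y^*\rangle>\varepsilon$, and pass to a further subsequence so that $z_n\to z_\infty$ weakly. The vectors $h_n=z_n-z_\infty$ are weakly null and have norm at most $2$. Since
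$$\langle h_n,y_n^*\rangle=\langle z_n,y_n^*-y^*\rangle-\langle z_\infty,y_n^*-y^*\rangle+\langle h_n,y^*\rangle,$$
we have $\liminf_n\langle h_n,y_n^*\rangle\ge\varepsilon$.

Put $w=w(y^*)=\lim_n w(y_n^*)$, and note that $|w|\le K$. For $v\in V$, inequality (2.3) with $x^*=y_n^*$ yields
$$\liminf_n g(y+v+th_n)\ge f(y)+v\cdot w-\tfrac12|w|^2+t\varepsilon.$$
On the other hand, $g(y+v)\le f(y)+\frac12|v|^2$. Since $g$ is also weakly lower semicontinuous,
$$\liminf_n g(y+v+th_n)-g(y+v)\ge\Big(t\varepsilon-\tfrac12|v-w|^2\Big)^+.$$
If $2t\varepsilon\le1$, the right side is positive only when $y+v\in x+V_{m+K+1}$. The increments of $g$ are uniformly bounded, so Fatou's lemma gives
$$\liminf_n\Phi(x+th_n)-\Phi(x)\ge\int_V\Big(t\varepsilon-\tfrac12|v|^2\Big)^+dv=c_k(t\varepsilon)^{1+k/2},$$
where $c_k>0$. For small $t$ this contradicts (2.4). Hence $\tau_f$ vanishes on $x+V_m$. $\square$

A standard extension reduces our problems to Lipschitz functions on $X$.

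**Lemma 2.8.** *Let $f:C\to\mathbb R$ be convex, and suppose $f$ is Lipschitz on a nonempty intersection $C'$ of $C$ with an open ball. Then $f|_{C'}$ has a Lipschitz convex extension $\tilde f:X\to\mathbb R$ such that, for $x\in C'$, the set $\partial f(x)$ is a singleton if and only if $\partial\tilde f(x)$ is.*

*Proof.* Let $K$ be a Lipschitz constant on $C'$, and put
$$\tilde f(x)=\inf_{y\in C'}\big[f(y)+(K+1)\|x-y\|\big].$$
For $x\in C'$, the convex set $\partial f(x)$ equals $\partial(f|_{C'})(x)$ and contains a functional of norm at most $K$ [6, Lemmas 2.5 and 2.6]. Its intersection with the closed ball of radius $K+1$ is $\partial\tilde f(x)$. The claim follows. $\square$

We can now assemble the positive results.

*Proof of Lemma 1.1.* The maximum formula holds at $x$ exactly when $\mathcal M$ meets $\partial f(x)$. If this is so for all $x$, then $\mathcal M$ contains every singleton subdifferential, and hence contains $\mathcal M_f$.

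Conversely, let $x\in C$, and take $x_n\in C_f$ with $x_n\to x$. By [6, Lemmas 2.5 and 2.6], the unique subgradients at the points $x_n$ form a bounded sequence. Any weak\* cluster point of this sequence belongs to $\mathcal M_f\cap\partial f(x)$. The assertion about $C_f=\emptyset$ is clear. $\square$

*Proof of Theorem 1.4.* First let $f:X\to\mathbb R$ be convex and Lipschitz, and let $g$ be as in Lemma 2.6. We claim that $\partial g(y)$ is finite-dimensional for some $y\in C$.

In case (a), Lemma 2.5 with $D=C+V$ gives $x\in C+V$ such that $\dim\partial g\le\dim V$ throughout $x+V$. This translate meets $C$.

In case (b), suppose that $C$ is contained in $E=\{y:\dim\partial g(y)=\infty\}$. The proof of Lemma 2.5 shows that $E$ is Borel. For $n\ge1$, let
$$R_n=\big\{(x_1,\dots,x_n)\in X^n:\ x_1+\operatorname{span}\{x_2,\dots,x_n\}\text{ meets }E\big\}.$$
This set is analytic, so it has the Baire property. Its sections in the first variable are meager by Lemma 2.5 with $D=X$. By the Kuratowski–Ulam theorem, $R_n$ is meager.

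Mycielski's theorem [7, Theorem 19.1] now gives a Cantor set $\Theta\subset X$ such that, for every $n$, no $n$-tuple of distinct elements of $\Theta$ belongs to $R_n$. If a nontrivial linear combination of elements of $\Theta$ belonged to $C$, then dividing by a nonzero coefficient would produce such a tuple. So $\Theta$ is linearly independent modulo $C$, contrary to (b). This proves the claim.

By Lemma 2.6, the points of $C$ at which $\partial f$ is a singleton are dense in $C$. By Lemma 2.4 they form a $G_\delta$ subset. For a locally Lipschitz convex $f:C\to\mathbb R$, cover $C$ by countably many sets $C'$ as in Lemma 2.8, and apply this conclusion to each extension $\tilde f$. It follows that $C_f$ is a dense $G_\delta$ subset of $C$, and Lemma 1.1 completes the proof. $\square$

*Proof of Theorems 2.3 and 1.2(1).* A continuous convex function on a normed space is locally Lipschitz. By Lemma 2.8, it suffices to show that a Lipschitz convex $f:X\to\mathbb R$ is Fréchet differentiable at points of $C$ arbitrarily close to a given $x_0\in C$. Write $X=C\oplus V$ algebraically, with $\dim V=k$.

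Suppose first that $X$ is separable, and take $g$ and $T_j$ from Lemma 2.6. Each $T_j$ is a homeomorphism of $X$ that maps $x+V$ onto $T_jx+V$. By Lemmas 2.5 and 2.7, there is $x\in X$ such that $\dim\partial g\le k$ on $x+V$ and $\tau_f=0$ on $T_j(x+V)$ for every $j$. Apply Lemma 2.6 to the point $y$ at which $x+V$ meets $C$.

In general we use the usual separable reduction (compare [12, Chapter 2]). For a closed subspace $Y$, put
$$\Delta_Y(x,n)=n\sup\{f(x+h/n)+f(x-h/n)-2f(x):h\in Y,\ \|h\|\le1\}.$$
The function $f|_Y$ is Fréchet differentiable at $x\in Y$ if and only if $\Delta_Y(x,n)\to0$.

Let $Y_0$ be a countable set containing $x_0$, a basis of $V$, and sequences from $C$ converging to the basis vectors. Given a countable set $Y_i$, choose for each $x\in Y_i$ and each $n$ a maximizing sequence of vectors $h$ for $\Delta_X(x,n)$. Let $Y_{i+1}$ be the rational span of these vectors and $Y_i$. Finally, let $Y$ be the closure of $\bigcup_iY_i$.

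The functions $\Delta_Y(\cdot,n)$ and $\Delta_X(\cdot,n)$ are Lipschitz and agree on $\bigcup_iY_i$, so they agree on $Y$. Thus every point of Fréchet differentiability of $f|_Y$ is one of $f$. Moreover, $Y=(C\cap Y)\oplus V$, and $C\cap Y$ is dense in $Y$ because its closure contains $V$. The separable case applies to $Y$ and proves Theorem 2.3.

Since $C$ is dense in $X$, points of Fréchet differentiability belong to $C_f$. Theorem 1.2(1) now follows from Lemma 1.1. $\square$

## 3. Examples

Let $1<p<\infty$, let $\kappa$ be either $\omega$ or $\mathfrak c$, regarded as an ordinal, and let $X=\ell_p(\kappa)$, with unit vectors $e_\gamma$. We first construct a norm whose points of differentiability are sparse in every finite-dimensional subspace. This step does not use (N).

The idea of using a dense family of caps in new coordinate directions, and estimating their traces on finite-dimensional sets, goes back to Matoušek and Matoušková [9]. They constructed a norm on $\ell_2$ whose points of Fréchet differentiability form an Aronszajn null set. To avoid the points of differentiability with a subspace of finite codimension, we need a bound on Hausdorff dimension that is the same in all finite-dimensional subspaces.

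**Example 3.1.** Partition $\kappa\setminus\{0\}$ into sets $\Gamma_1,\Gamma_2,\dots$ of cardinality $\kappa$. For $0<\gamma<\kappa$, choose a unit vector $d_\gamma$ supported in $\{\beta:\beta<\gamma\}$, in such a way that for every $n$ the set $\{d_\gamma:\gamma\in\Gamma_n\}$ is

- dense in the unit sphere, if $\kappa=\omega$;
- equal to the unit sphere, if $\kappa=\mathfrak c$.

In the first case, use a dense sequence of finitely supported unit vectors. In the second, there are $\mathfrak c$ unit vectors, and each has bounded support because $\mathfrak c$ has uncountable cofinality. In either case, assign to these vectors, one at a time, distinct indices in $\Gamma_n$ above their supports. Put $d_\gamma=e_0$ at the unused indices.

Let $d_\gamma^*$ be the norming functional of $d_\gamma$, which has the same support as $d_\gamma$. Define
$$f_n(x)=\max\Big\{\|x\|,\ \sup_{\gamma\in\Gamma_n}\big(|\langle x,d_\gamma^*\rangle|+|x_\gamma|\big)\Big\},\qquad f=\sum_{n\ge1}2^{-n}f_n.$$
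Then $f$ is a norm and $\|x\|\le f(x)\le2\|x\|$. Put
$$H_\gamma=\{x:\|x\|=1,\ |\langle x,d_\gamma^*\rangle|+|x_\gamma|>1\},$$
and let $Z$ be the set of points that belong to $H_\gamma$ for infinitely many $\gamma$.

**Lemma 3.2.** *If $\|x\|=1$ and $x\notin Z$, then $f$ is not Fréchet differentiable at $x$. If moreover $\kappa=\mathfrak c$, then $f$ is not Gâteaux differentiable at $x$.*

*Proof.* There is an $n$ such that $x\notin H_\gamma$ for all $\gamma\in\Gamma_n$, and then $f_n(x)=1$. Let $\gamma\in\Gamma_n$ and $t>0$. Since $\langle e_\gamma,d_\gamma^*\rangle=0$,
$$f_n(x+te_\gamma)+f_n(x-te_\gamma)\ge2|\langle x,d_\gamma^*\rangle|+2t\ge2-2\|x-d_\gamma\|+2t.$$
The other summands of $f$ are convex, so
$$f(x+te_\gamma)+f(x-te_\gamma)-2f(x)\ge2^{1-n}\big(t-\|x-d_\gamma\|\big).$$
For each $t$ we can choose $\gamma\in\Gamma_n$ with $\|x-d_\gamma\|<t/2$, which excludes Fréchet differentiability. If $\kappa=\mathfrak c$, we can take $d_\gamma=x$, and then $\omega_f(x,e_\gamma)\ge2^{1-n}$. $\square$

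We next count the sets $H_\gamma$ that a finite-dimensional subspace meets at a given scale.

**Lemma 3.3.** *Let $G\subset X$ be a subspace of finite dimension $m\ge1$. For $j\ge1$, let $I_j$ be the set of $\gamma$ for which some $x\in G\cap H_\gamma$ satisfies $2^{-j}<|x_\gamma|\le2^{1-j}$. Then*
$$|I_j|\le c\,j\,2^{j(p-1)},$$
*where $c$ depends only on $m$ and $p$.*

*Proof.* Let $R_\gamma x$ be the restriction of $x$ to the coordinates $\beta\ge\gamma$. If $x\in H_\gamma$, then
$$1-|x_\gamma|<|\langle x,d_\gamma^*\rangle|\le\|x-R_\gamma x\|=(1-\|R_\gamma x\|^p)^{1/p},$$
and therefore
$$\|R_\gamma x\|^p\le p|x_\gamma|.\tag{3.1}$$

Put $a=2^{-j}$ and
$$B_\gamma=\{x\in G:\|x\|\le1,\ \|R_\gamma x\|^p\le2pa\}.$$
These compact sets increase with $\gamma$, and each contains the ball of radius $a^{1/p}$ in $G$. Normalize a determinant on $G$ so that its largest absolute value on $m$-tuples from the unit ball is $1$. Let $D_\gamma$ be its largest absolute value on $m$-tuples from $B_\gamma$. Then $2^{-jm}<D_\gamma\le1$. Divide $I_j$ into at most $jm$ classes, according to which interval $(2^{-i},2^{1-i}]$ contains $D_\gamma$.

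Let $\beta$ be the least element of a class, and choose $b^1,\dots,b^m\in B_\beta$ attaining $D_\beta$. Let $\gamma$ belong to the same class, and let $x$ witness that $\gamma\in I_j$. By (3.1), $x\in B_\gamma$. The vectors $b^i$ also belong to $B_\gamma$, so Cramer's rule gives
$$x=\sum_i t_ib^i\quad\text{with}\quad|t_i|\le D_\gamma/D_\beta\le2.$$
As $|x_\gamma|>a$, we have $|b^i_\gamma|>a/(2m)$ for some $i$. But $\gamma\ge\beta$ and $\|R_\beta b^i\|^p\le2pa$. Hence the class has at most $m\cdot2pa\cdot(2m/a)^p$ elements. Summing over the classes proves the lemma. $\square$

**Lemma 3.4.** *If $k>2(p-1)$, then $Z\cap G$ has $k$-dimensional Hausdorff measure zero for every finite-dimensional subspace $G\subset X$.*

*Proof.* We first cover the unit sphere of $G$ by countably many sets on which it is uniformly curved.

For a unit vector $x\in G$, let $G_x=\{h\in G:\operatorname{supp}h\subset\operatorname{supp}x\}$. Only countably many coordinates are nonzero on $G$, and $G_x$ is the common kernel of finitely many of them. So only countably many subspaces $F$ arise as $G_x$. For each such $F$, fix a finite set $S_F$ of coordinates that separate the points of $F$, none of which vanishes identically on $F$. If $G_x=F$, then $x\in F$ and $x_\beta\ne0$ for all $\beta\in S_F$. The unit sphere of $G$ is therefore covered by the countably many sets
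$$W=\{x\in F:\|x\|=1,\ |x_\beta|\ge1/N\text{ for all }\beta\in S_F\},\qquad N=1,2,\dots.$$

Fix one such $W$. There is $\eta>0$ such that
$$\frac{|s|^p+|t|^p}{2}-\Big|\frac{s+t}{2}\Big|^p\ge\eta(s-t)^2\quad\text{whenever }1/N\le|s|,|t|\le1.$$
For $s$ and $t$ of the same sign, this holds because the second derivative of $s^p$ has a positive lower bound on $[1/N,1]$. For opposite signs it follows from strict convexity and compactness. The left side is nonnegative for all real $s$ and $t$. Summing over the coordinates, and using that $S_F$ separates the points of $F$, we obtain $\eta'>0$ such that
$$1-\Big\|\frac{x+y}{2}\Big\|^p\ge\eta'\|x-y\|^2\quad\text{for all }x,y\in W.\tag{3.2}$$

For $\gamma\in I_j$, call the two sets
$$\{x\in W:\pm\langle x,d_\gamma^*\rangle>1-2^{1-j}\}$$
*caps of order $j$*. The midpoint of two points in such a cap has norm greater than $1-2^{1-j}$. By (3.2), the cap has diameter at most $c'2^{-j/2}$, with $c'$ independent of $j$ and $\gamma$.

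If $x\in H_\gamma$, then $x_\gamma\ne0$. Also, only finitely many coordinates of $x$ exceed a given positive number in absolute value. Hence every point of $Z\cap W$ lies in caps of arbitrarily large order. By Lemma 3.3, the sum of the $k$th powers of the diameters of all caps of order at least $J$ is at most
$$2c(c')^k\sum_{j\ge J}j\,2^{j(p-1-k/2)},$$
which tends to $0$ as $J\to\infty$. $\square$

*Proof of Theorem 1.2(2).* Fix a $k$-dimensional subspace $V\subset X$. The algebraic dimension of $X$ is $\mathfrak c$. Let $(x^\alpha)_{\alpha<\mathfrak c}$ be a Hamel basis of an algebraic complement of $V$, scaled so that $x^n\to0$ along the finite ordinals. Let $(v^n)_{n<\omega}$ list a dense subset of $V$, with each element repeated infinitely often. We choose $t^\alpha\in V$ by recursion on $\alpha$.

For a finite set $s\subset\alpha$, put
$$F_s=\operatorname{span}\{x^\beta+t^\beta:\beta\in s\},\qquad G_s=F_s\oplus\mathbb Rx^\alpha\oplus V.$$
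Define a locally Lipschitz map $\pi_s:G_s\setminus(F_s\oplus V)\to V$ by
$$\pi_s(y+\lambda x^\alpha+v)=v/\lambda\qquad(y\in F_s,\ \lambda\ne0,\ v\in V).$$
Since $k>2(p-1)$, Lemma 3.4 shows that $\pi_s$ maps the part of $Z$ in its domain onto a Lebesgue null set $N_s\subset V$.

There are fewer than $\mathfrak c$ finite subsets of $\alpha$. There is also a Borel isomorphism between $V$ and $\mathbb R$ that preserves null sets. By (N), we can therefore choose $t^\alpha\notin\bigcup_sN_s$. When $\alpha=n$ is finite, only finitely many null sets are involved, and we require in addition that $\|t^n-v^n\|<2^{-n}$.

Let
$$C=\operatorname{span}\{x^\alpha+t^\alpha:\alpha<\mathfrak c\}.$$
Then $X=C\oplus V$. The sequence $(x^n+t^n)$ accumulates at every point of $V$, so $C$ is dense.

Every unit vector $z\in C$ has the form $y+\lambda(x^\alpha+t^\alpha)$, where $\lambda\ne0$ and $y\in F_s$ for a finite $s\subset\alpha$. Since $\pi_s(z)=t^\alpha\notin N_s$, we have $z\notin Z$. By Lemma 3.2 and homogeneity, $f$ is not Fréchet differentiable at any nonzero point of $C$. If $\kappa=\mathfrak c$, it is not Gâteaux differentiable at any such point. No norm is Gâteaux differentiable at $0$.

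Because $C$ is dense and $f$ is Lipschitz, the same statements hold for $f|_C$ on the normed space $C$, and $\partial(f|_C)=\partial f$ on $C$. For $\kappa=\mathfrak c$, therefore, $f|_C$ has no singleton subdifferential, and Lemma 1.1 applies. $\square$

In this example it is the formula for the minimal set that fails. A least weak\*-closed representing set still exists: by Milman's theorem, it is the weak\* closure of the extreme points of the dual unit ball of $f$. None of its elements is the unique maximizer at any point of $C$.

For $\kappa=\omega$, the subspace $C$ misses a dense $G_\delta$ set by Asplund's theorem, so it is not a Baire space. It nevertheless satisfies both (a) and (b) of Theorem 1.4. Under (N), that theorem thus covers domains outside the scope of [6], and its conclusion cannot be strengthened to Fréchet differentiability even in $\ell_2$.

The last example shows that the cardinal in Theorem 1.4(b) cannot be increased.

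**Example 3.5.** Let $X$ be any separable infinite-dimensional Banach space. Take a biorthogonal sequence $(u_n,u_n^*)$ with $\|u_n^*\|=1$ such that $C=\operatorname{span}\{u_n\}$ is dense. Then $C$ has codimension $\mathfrak c$. Put
$$f(x)=\sum_n2^{-n}|\langle x,u_n^*\rangle|.$$
For each $x\in C$ there is an $n$ with $\langle x,u_n^*\rangle=0$, and then $\omega_f(x,u_n)=2^{1-n}$. Hence $C_f=\emptyset$, and $C$ lacks the Ergin–Sarver property.

## References

[1] Alberti, G., L. Ambrosio, and P. Cannarsa (1992): "On the Singularities of Convex Functions," *Manuscripta Mathematica*, 76, 421–435.

[2] Anderson, R. D., and V. L. Klee (1952): "Convex Functions and Upper Semi-Continuous Collections," *Duke Mathematical Journal*, 19, 349–357.

[3] Arias de Reyna, J. (1980): "Dense Hyperplanes of First Category," *Mathematische Annalen*, 249, 111–114.

[4] Asplund, E. (1968): "Fréchet Differentiability of Convex Functions," *Acta Mathematica*, 121, 31–47.

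[5] Borwein, J., S. Fitzpatrick, and P. Kenderov (1991): "Minimal Convex Uscos and Monotone Operators on Small Sets," *Canadian Journal of Mathematics*, 43, 461–476.

[6] Ergin, H., and T. Sarver (2010): "The Unique Minimal Dual Representation of a Convex Function," *Journal of Mathematical Analysis and Applications*, 370, 600–606.

[7] Kechris, A. S. (1995): *Classical Descriptive Set Theory*. New York: Springer-Verlag.

[8] Lindenstrauss, J., D. Preiss, and J. Tišer (2012): *Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces*. Princeton: Princeton University Press.

[9] Matoušek, J., and E. Matoušková (1999): "A Highly Non-Smooth Norm on Hilbert Space," *Israel Journal of Mathematics*, 112, 1–27.

[10] Mazur, S. (1933): "Über konvexe Mengen in linearen normierten Räumen," *Studia Mathematica*, 4, 70–84.

[11] Noll, D. (1990): "Generic Gâteaux-Differentiability of Convex Functions on Small Sets," *Journal of Mathematical Analysis and Applications*, 147, 531–544.

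[12] Phelps, R. R. (1993): *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Berlin: Springer-Verlag.

[13] Preiss, D. (1990): "Almost Differentiability of Convex Functions in Banach Spaces and Determination of Measures by Their Values on Balls," in *Geometry of Banach Spaces (Strobl, 1989)*, London Mathematical Society Lecture Note Series, 158, 237–244.

[14] Saxon, S. A. (1974): "Two Characterizations of Linear Baire Spaces," *Proceedings of the American Mathematical Society*, 45, 204–208.

[15] Stegall, C. (1978): "Optimization of Functions on Certain Subsets of Banach Spaces," *Mathematische Annalen*, 236, 171–176.

[16] Verona, M. E. (1988): "More on the Differentiability of Convex Functions," *Proceedings of the American Mathematical Society*, 103, 137–140.

[17] Zajíček, L. (1997): "Supergeneric Results and Gateaux Differentiability of Convex and Lipschitz Functions on Small Sets," *Acta Universitatis Carolinae, Mathematica et Physica*, 38(2), 19–37.

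[18] Zajíček, L. (2008): "On Lipschitz and D.C. Surfaces of Finite Codimension in a Banach Space," *Czechoslovak Mathematical Journal*, 58, 849–864.
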